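# THE PRECISION COMPLEXITY OF FIRST-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Changing numerical precision during a run can reduce the number of bits that an optimizer stores. We determine how few bits, summed over all iterations, any first-order method needs to minimize a smooth strongly convex function. The method may be randomized, use any encoding, and choose its widths adaptively. Let $d$ be the dimension, $\kappa$ the condition number, and $\ell=\log_2(1/\varepsilon)$ the number of bits per coordinate in an $\varepsilon$-accurate answer. With exact gradients and $d$ at least a constant multiple of $\kappa^3$, the minimum cost is $\Theta(d\sqrt\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon))$. We also find the leading constant. As $\varepsilon\to0$ and then $d\to\infty$, the cost is asymptotic to $d\ell^2/(2\chi)$, where $\chi=-\log_2(1-1/\sqrt\kappa)$. With gradient noise of variance $\sigma^2$, it is asymptotic to $2d\ell\sigma^2/\varepsilon^2$. An optimal method therefore stores, on average, half as many bits as the answer when gradients are exact, and twice as many when they are noisy. At the optimal horizon, varying the precision saves exactly a factor of two in the first case and nothing in the second.

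## 1 INTRODUCTION

Much of the cost of training depends on the widths of the numbers that the optimizer stores. Stochastic rounding, mixed precision, and recentering all aim to reduce these widths without losing accuracy (Gupta et al., 2015; Micikevicius et al., 2018; De Sa et al., 2018). When widths change during a run, their sum over time is a natural measure of cost. Anonymous (2026) studied this measure for Adam with dithered writes on the scalar quadratic. The optimal cost there is $\Theta(T+\log^2(1/\varepsilon))$ at horizon $T$, and it is attained by raising the widths linearly near the end.

That result, together with its extensions to scalar and separable objectives, concerns one recursion with one prescribed error law. It leaves open whether a different optimizer or number format could do much better. It also leaves open the dependence on the condition number, the leading constant, and the effect of gradient noise.

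One cannot answer these questions by multiplying the number of iterations by the size of the answer, because only the last iteration obviously has to hold the answer. For example, $d+1$ exact gradients determine a quadratic, so quadratics in a fixed dimension cost only $O(\log(1/\varepsilon))$ bits in total. A general lower bound must show that *many* iterations are expensive. It must do so for methods that store arbitrary codes, discard and recompute information, or use the clock as storage.

We study all methods that keep a binary string between calls to a first-order oracle. Computation, shared randomness, and the iteration counter are free. The cost is the expected sum of the string lengths.

**Central question.** How many stored bits, summed over a run, does smooth strongly convex optimization itself require?

We obtain three results.

1. **The optimal cost with exact gradients.** We determine the order of the cost jointly in $d$, $\kappa$, and $\varepsilon$, and its leading constant as $\varepsilon\to0$ in high dimension. The required dimension does not depend on $\varepsilon$. The lower bound holds even when optimizer state is free and only the description of each query point is charged.
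2. **The optimal cost with noisy gradients.** In each fixed dimension $d\ge3$, the cost is asymptotically between $2d-2$ and $2d$ times $\sigma^2\varepsilon^{-2}\log_2(1/\varepsilon)$. Half of these bits locate a region where gradients are informative, and the other half accumulate the observations. We prove that no encoding can share them.
3. **The value of scheduling.** With the horizon optimized, the best fixed width costs asymptotically twice the optimum for exact gradients. For noisy gradients, SGD with stochastic rounding at one fixed width is asymptotically optimal among all methods.

### 1.1 Related Work

**Memory in optimization.** Our model is the variable-length form of the memory model of Woodworth & Srebro (2019). Lower bounds in that model trade peak memory against queries for nonsmooth objectives (Marsden et al., 2022; Menart et al., 2026). A bound on peak memory does not say how long the peak lasts. Cumulative memory was introduced in cryptography and later studied for discrete problems (Alwen & Serbinenko, 2015; Beame & Kornerup, 2023). Work on gradient compression counts communicated bits and leaves storage free (Mayekar & Tyagi, 2020; Lin et al., 2020).

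**Optimal convergence rates.** The rate $1-1/\sqrt\kappa$ is attained by Van Scoy et al. (2018) and Taylor & Drori (2023). Drori & Taylor (2022) prove its optimality for deterministic methods when the dimension grows with the number of queries. Dereziński et al. (2026) give the optimal query order for randomized methods on quadratics. Our exact-gradient schedule rounds the method of Taylor & Drori. Our hard objective builds on the chain idea of Drori & Taylor, on random hidden directions (Woodworth & Srebro, 2016), and on the walls that Bubeck et al. (2019) use to make distant queries uninformative. We need such walls at every scale, at a negligible loss in the rate.

**Memory for accumulation.** Braverman et al. (2020) prove logarithmic information bounds for accumulating coin flips. Wu et al. (2026) determine the minimax rate for Gaussian mean estimation with a fixed number of states, using the entropy of a Gaussian smoothing as a potential. Lemma 11 uses this type of potential to obtain a cumulative bound with a sharp constant under adaptive stopping.

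To our knowledge, no earlier work gives matching bounds on cumulative precision over all first-order methods.

## 2 FIRST-ORDER METHODS AND PRECISION COMPLEXITY

This section defines the model and states the main results.

### 2.1 Oracles and methods

We write $\log$ for the base-two logarithm and $[u]_+=\max\{u,0\}$. The letter $C$ denotes an absolute constant, and $C_\eta$ a number that depends only on $\eta$. Both may change between occurrences. Throughout,

$$\kappa\ge4,\qquad \gamma=\sqrt\kappa,\qquad q=1-1/\gamma,\qquad \chi=-\log q\in[1/\gamma,2/\gamma],\qquad \ell=\log(1/\varepsilon)\ge1 .$$

Let $\mathcal F$ be the class of $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient whose minimizer satisfies $\|x^*\|\le1$.

**Oracles.** For $\sigma=0$, a query $x$ returns $(f(x),\nabla f(x))$. For $\sigma>0$, it returns a fresh random vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

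**Definition 1 (Methods).** A method has a deterministic horizon $T$, an independent random seed $\omega$, and arbitrary measurable maps $Q_t,U_t$. Starting from the empty string $M_0$, it computes

$$x_t=Q_t(M_{t-1},\omega),\qquad M_t=U_t(M_{t-1},\text{oracle answer at }x_t,\omega),\qquad 1\le t\le T,$$

where each $M_t$ is a nonempty finite binary string. It outputs $\hat x=Q_{T+1}(M_T,\omega)$.

This definition covers floating-point and blockwise formats, shared dither, error feedback, entropy coding, and widths that depend on observed errors.

### 2.2 Precision complexity and main results

**Definition 2 (Precision complexity).** The cost $\mathcal B$ of a method is the supremum of $\mathbb E\sum_{t=1}^T|M_t|$ over $f\in\mathcal F$ and admissible oracles. The method is *$\varepsilon$-accurate* if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$ for all of them. We write $\mathcal C_\sigma(\varepsilon,T)$ for the infimum of $\mathcal B$ over $\varepsilon$-accurate methods with horizon $T$, and $\mathcal C_\sigma(\varepsilon)=\inf_T\mathcal C_\sigma(\varepsilon,T)$.

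**Theorem 1 (Exact gradients).** *For every $\eta\in(0,1)$, $\kappa\ge4$, $d\ge C_\eta\kappa^3$, and $\ell\ge C_\eta$,*

$$(1-\eta)\frac{d\ell}{2\chi}\Big(\ell+\tfrac14\log\kappa\Big)\ \le\ \mathcal C_0(\varepsilon)\ \le\ \frac{d\ell}{2\chi}\big(\ell+C\log(\kappa\ell)\big). \tag{1}$$

*A deterministic method attains the upper bound in every dimension. The lower bound holds even if the updates $U_t$ and the output may read all earlier oracle answers for free.*

The method uses $n_\varepsilon=\lceil(\ell+6)/\chi\rceil$ iterations, and an idle iteration costs one bit. Hence, for $d\ge C\kappa^3$, $\ell\ge C$, and $T\ge n_\varepsilon$,

$$\mathcal C_0(\varepsilon,T)=\Theta\Big(T+d\sqrt\kappa\,\log\frac1\varepsilon\,\log\frac\kappa\varepsilon\Big)$$

with absolute implied constants. The factor $\log\kappa$ is needed even at constant accuracy, where $O(1)$ bits per coordinate describe the answer.

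**Theorem 2 (Noisy gradients).** *Fix $\kappa\ge4$, $\sigma>0$, and $d\ge3$. As $\varepsilon\to0$,*

$$(2d-2-o(1))\frac{\sigma^2}{\varepsilon^2}\,\ell\ \le\ \mathcal C_\sigma(\varepsilon)\ \le\ (2d+o(1))\frac{\sigma^2}{\varepsilon^2}\,\ell. \tag{2}$$

*The lower bound holds for additive isotropic Gaussian noise.*

The optimal methods run for about $\ell/\chi$ and $\sigma^2/\varepsilon^2$ iterations, respectively. Their average widths are thus about $\ell/2$ and $2\ell$ bits per coordinate.

### 2.3 Comparison with fixed widths

Let $\mathcal C^{\rm fixed}_\sigma(\varepsilon)$ be the optimal cost among methods whose strings $M_1,\dots,M_T$ all have one deterministic length.

**Corollary 3 (The value of scheduling).** *Fix $\kappa\ge4$ and $\sigma\ge0$. As $d\to\infty$, the lower and upper limits of $\mathcal C_\sigma^{\rm fixed}(\varepsilon)/\mathcal C_\sigma(\varepsilon)$ as $\varepsilon\to0$ both tend to $2$ if $\sigma=0$, and to $1$ if $\sigma>0$.*

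Appendix B.2 contains the proof.

## 3 MATCHING PRECISION SCHEDULES

This section proves the two upper bounds. Both use the lattice $\mathbb L_\delta=(\delta/\sqrt d)\mathbb Z^d$. Comparing volumes shows that a ball of radius $R\ge\delta$ contains at most $(CR/\delta)^d$ of its points.

**Exact gradients.** Put $\mu=1/\kappa$, $\alpha_0=0$, and $\alpha_1=2\mu/(1+\mu)$. For $t\ge2$, the intermediate value theorem gives $\alpha_t\in(\alpha_{t-1},\sqrt\mu)$ with

$$\mu-\alpha_t^2=(1-\alpha_t)^2(\mu-\alpha_{t-1}^2). \tag{3}$$

This identity also holds for $t=1$. Let $\theta_t=1+\mu-2\mu/\alpha_t$. Starting from $z_0=v_0=0$, compute

$$\begin{aligned} x_t&=\frac{\theta_tv_{t-1}+(1-\mu-\theta_t)z_{t-1}}{1-\mu}, & p_t&=x_t-\nabla f(x_t),\\ z_t^+&=(1-\alpha_t)z_{t-1}+\alpha_tp_t, & v_t^+&=(1-\mu)x_t+\mu p_t. \end{aligned} \tag{4}$$

Let $z_t,v_t$ be nearest points to $z_t^+,v_t^+$ in $\mathbb L_{\delta_t}$, where $\delta_t=q^{t+1}/(2\gamma n_\varepsilon)$.

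**Lemma 4 (Rounding preserves the rate).** *For $f\in\mathcal F$ and $0\le t\le n_\varepsilon$, we have $\|z_t-x^*\|\le48q^t$ and $\|v_t-x^*\|\le Cn_\varepsilon q^t$.*

Appendix B.1 contains the proof.

**Proposition 5.** *The upper bound in (1) holds for all $d\ge1$ and $\ell\ge1$.*

*Proof.* Run (4) for $n_\varepsilon$ iterations and output the last $z_t$. Its error is at most $48\cdot2^{-6}\varepsilon$. Store the lattice points $z_t$ and $v_t-z_t$. Their norms are at most $49$ and $Cn_\varepsilon q^t$, so

$$|M_t|\le d\big(t\chi+C\log(\kappa\ell)\big). \tag{5}$$

Summing over $t$ and using $(n_\varepsilon+1)\chi\le\ell+8$ gives the claim. □

Only $z_t$ needs an increasing width. The momentum $v_t-z_t$ uses $O(\log(\kappa\ell))$ bits per coordinate throughout.

**Proposition 6.** *A method of fixed width attains the upper bound in (2).*

*Proof.* Let $T=\lceil(1+1/\ell)\sigma^2/\varepsilon^2\rceil$ and $\delta=\sigma/((T+\kappa)\ell)$. Start at zero. At iteration $t$, take a stochastic gradient step of size $1/(t+\kappa)$, project onto the unit ball, and round to $\mathbb L_\delta$ by unbiased coordinatewise rounding.

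An exact gradient step of size $h\le1/\kappa$ contracts distances by the factor $1-h$. Rounding adds at most $\delta^2$ to the mean-square error $e_t$. Therefore

$$(t+\kappa)^2e_t\le(t+\kappa-1)^2e_{t-1}+\sigma^2(1+\ell^{-2}).$$

It follows that $e_T\le\kappa^2/T^2+\sigma^2(1+\ell^{-2})/T\le\varepsilon^2$ for small $\varepsilon$. Each iterate takes $d(\log(1/\delta)+C)=d(2\ell+O(\log\ell))$ bits. □

## 4 THE COST OF IMPROVING AN ACCURATE ITERATE

This section proves the lower bound in Theorem 1. We build a random objective with one level for each scale $\rho^k$, where $\rho$ is slightly smaller than $q$. A query can see level $k$ only if it is already close to the minimizer, and such a query needs a long description. A typical query uncovers at most one new level, so the method pays for almost every level separately.

**Parameters.** Fix $0<\eta\le1/20$ and define

$$\tau^2=\frac{1-\eta}{1-q^2},\quad \rho=\sqrt{1-\tau^{-2}},\quad \chi_\eta=-\log\rho,\quad \beta=\frac{2q}{1-q^2},\quad \delta=\frac{\eta\sqrt\gamma}4,\quad \xi=\frac\eta{10\gamma}.$$

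Let $K$ be sufficiently large, depending only on $\eta$. Let $w$ be the least integer with $\rho^w\le(K\gamma)^{-5}$, and put

$$N=\lceil w/\eta\rceil,\qquad m=\Big\lceil2(K\gamma/\xi)^2\ln\frac{2(N+1)(w+1)}\eta\Big\rceil .$$

Since $\rho<q$, we have $w\le5\gamma\log(K\gamma)+1$, and hence $2wm\le C_\eta\gamma^5\log^2\gamma\le C_\eta\kappa^3$. We may therefore assume that $d'=d-2wm\ge(1-\eta)d$. Write points as $(z,y)\in\mathbb R^{2wm}\times\mathbb R^{d'}$, and split the first factor into $2w$ blocks of dimension $m$.

**The objective.** For each integer $j\ge-w$, let $u_j$ be uniform on the unit sphere of block $j\bmod 2w$. Let $y^*$ be uniform in the ball of radius $\sqrt\gamma$ in $\mathbb R^{d'}$. All these choices are independent, and any $2w$ consecutive vectors $u_j$ are orthonormal. Define $c_j$ for $j\ge-w$ by $c_0=0$ and $c_{j+1}=c_j+\rho^ju_j$. Put $z^*=\lim_jc_j$ and $x^*=(z^*,y^*)$.

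Level $j$ is the function

$$H_j(z,y)=S_j(z)^2+\|y-y^*\|^2+\beta\rho^{2j}+\rho^j\Big[\delta S_j(z)-2\gamma a_j(z)+\gamma^{5/4}\|y-y^*\|\Big], \tag{6}$$

where

$$a_j(z)=\langle z-c_j,u_j\rangle,\qquad S_j(z)=\big(\|z-c_j\|^2+\tau^2\rho^{2j}\big)^{1/2}.$$

We include the limiting level $H_\infty(v)=\|v-x^*\|^2$, which makes the set of levels compact. For a closed set $I$ of levels, define

$$f_I(x)=\frac\kappa2\min_v\Big\{\frac1{\kappa-1}\max_{j\in I}H_j(v)+\|x-v\|^2\Big\}, \tag{7}$$

and let $v_I(x)$ be the minimizing point. We omit $I$ when it contains all levels. A level is *active at $x$* if it attains $\max_jH_j(v(x))$. The *depth* of $x$ is its largest active level.

**Lemma 7 (Basic properties).** *We have $\chi\le\chi_\eta\le(1+5\eta)\chi$ and $\|z^*-c_j\|\le\sqrt\gamma\rho^j$. The function $f$ is $1$-strongly convex and $\kappa$-smooth, with minimizer $x^*$. At a point of depth less than $k$, the functions $f$ and $f_{\{j<k\}}$ have the same value and gradient.*

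**Lemma 8 (Deep queries are accurate).** *Let $k\ge0$. If $x$ has depth at least $k$, then every finite active level $i$ satisfies $\rho^i\le K\gamma\rho^k$, and $x$ lies in*

$$\mathcal D_k=\{(z,y):\ \|z-c_k\|\le K\gamma\rho^k,\ \|y-y^*\|\le K\gamma^{1/4}\rho^k\}.$$

Call $(z,y)$ *$k$-typical* if

$$|\langle z-c_k,u_j\rangle|\le\frac{\xi}{K\gamma}\|z-c_k\|\qquad\text{for }k\le j\le k+w. \tag{8}$$

**Lemma 9 (Typical queries do not skip levels).** *Let $k\ge0$. A $k$-typical point $(z,y)$ has depth at most $k$ and satisfies $\|z-z^*\|\ge\sqrt\gamma\rho^k/10$.*

Appendices A.1–A.3 prove these lemmas.

**Proposition 10.** *For $d\ge C_\eta\kappa^3$ and $\ell\ge C_\eta$, every $\varepsilon$-accurate method with exact gradients has*

$$\mathcal B\ge(1-12\eta)\frac{d\ell}{2\chi}\Big(\ell+\tfrac14\log\kappa\Big).$$

*Proof.* Since $\mathcal B\ge T$, we may assume $T\le d\kappa\ell^2$. Our objective has $\|x^*\|\le2\sqrt\gamma$. After rescaling, the method has root-mean-square error at most $2\sqrt\gamma\,\varepsilon$ on it. Probabilities below refer to both the objective and the seed. Put

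$$n=\Big\lfloor\frac{\ell-\log(20/\sqrt\eta)}{\chi_\eta}\Big\rfloor,\qquad B_k=d'\Big(k\chi_\eta+\tfrac18\log\kappa-\log K\Big)-\log\frac{2T}\eta .$$

*Step 1: An event for each level.* Fix $0\le k\le n$. Consider an auxiliary run of the method on $f_{\{j<k\}}$ with the same seed. Mark its output and its first $N$ queries in $\mathcal D_k$, or all such queries if there are fewer. Let $\mathcal E_k$ be the event that:

(a) every marked point is $k$-typical;

(b) the actual output satisfies $\|\hat x-x^*\|<\sqrt\gamma\rho^k/10$;

(c) no time $t\le T$ and string $M$ with $|M|<B_k$ satisfy $Q_t(M,\omega)\in\mathcal D_k$.

The marked points and $c_k$ depend only on $(u_j)_{j<k}$, $y^*$, and $\omega$. For a fixed vector $h$, the spherical cap bound gives $\mathbb P(|\langle h,u_j\rangle|>s\|h\|)\le2e^{-ms^2/2}$. By the choice of $m$, (a) fails with probability at most $\eta$.

By Markov's inequality, (b) fails with probability at most $400\varepsilon^2\rho^{-2k}\le\eta$.

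There are at most $T2^{B_k+1}$ pairs in (c). Each point $Q_t(M,\omega)$ is independent of $y^*$, so it lies in $\mathcal D_k$ with probability at most $(K\gamma^{-1/4}\rho^k)^{d'}$. Hence (c) fails with probability at most $\eta$. In total, $\mathbb P(\mathcal E_k)\ge1-3\eta$.

*Step 2: Charging levels to iterations.* Suppose that $\mathcal E_k$ occurs. By Lemma 7, the actual and auxiliary runs make the same queries up to and including the first query of depth at least $k$. Such a query exists. Otherwise the outputs would agree, and (a) and Lemma 9 would contradict (b). By Lemma 8, this query lies in $\mathcal D_k$.

If the query is marked, Lemma 9 shows that its depth is exactly $k$. We then assign weight one to its iteration.

If it is not marked, then $N$ marked queries precede it, and all are actual queries. We assign weight $1/N$ to each. These queries satisfy

$$\sqrt\gamma\rho^k/10\le\|z-z^*\|\le2K\gamma\rho^k .$$

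A given query can satisfy this for at most $w$ values of $k$, because $20K\sqrt\gamma<\rho^{-w}$.

Over all levels, each iteration thus receives weight at most $1+w/N\le1+\eta$. By (c), every iteration $t$ charged by level $k$ has $|M_{t-1}|\ge B_k$. Taking expectations gives

$$\mathcal B\ge\frac{1-3\eta}{1+\eta}\sum_{k=0}^n[B_k]_+,\qquad T\ge\frac{1-3\eta}{1+\eta}(n+1). \tag{9}$$

*Step 3: Summation.* The bounds on $T$ and $d$ give

$$B_k\ge d'\Big(k\chi_\eta+\tfrac18\log\kappa-\log(2K\ell)\Big). \tag{10}$$

Also $n\chi_\eta\ge\ell-C_\eta$. For $\ell$ large in terms of $\eta$, it follows that

$$\sum_{k=0}^nB_k\ge(1-\eta)^3\frac{d\ell}{2\chi_\eta}\Big(\ell+\tfrac14\log\kappa\Big).$$

Combine this with (9) and $\chi_\eta\le(1+5\eta)\chi$. □

Renaming $\eta$ gives the lower bound in Theorem 1. The proof uses the memory restriction only through $x_t=Q_t(M_{t-1},\omega)$. It therefore also applies when the updates and the output may read the full history.

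## 5 THE COST OF ACCUMULATING NOISY GRADIENTS

This section proves the lower bound in Theorem 2. We hide a mean estimation problem inside a small random ball. The method must store the location of the ball whenever it samples there. Even given that location, its state must have large entropy in order to accumulate the samples.

We state the second requirement separately. Let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. A *one-pass reader* has countably valued states $W_0,\dots,W_\nu$, where $\nu\le T$. The state $W_0$ is independent of the samples. Each later $W_i$ is a function of $W_{i-1}$, $Z_i$, and fresh randomness. Every state determines whether the reader stops. We write $\mathsf H$ for Shannon entropy in bits.

**Lemma 11 (Entropy of accumulation).** *For a one-pass reader, let $V=\mathbb E[Z_1+\dots+Z_\nu\mid\nu,W_\nu]$ and $J=\mathbb E\|V\|^2$. Then $J\le d\,\mathbb E\nu$, and for every integer $L\ge1$,*

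$$\sum_{i\ge0}\mathbb P(\nu>i)\,\mathsf H(W_i\mid\nu>i)\ \ge\ \frac J2\log L-d\,\mathbb E\nu-2dL\log(1+T). \tag{11}$$

Appendix A.4 contains the proof.

**Proposition 12.** *The lower bound in (2) holds.*

*Proof.* Put $n=\sigma^2/\varepsilon^2$. Implied constants in this proof may depend on $d$ and $\sigma$. We may assume $\mathcal B\le2dn\ell$. Then $T\le2dn\ell$ and $\log T\le2\ell+O(\log\ell)$.

*Step 1: The objective.* Fix a smooth $\phi:[0,\infty)\to\mathbb R$ with $\phi(s)=s$ for $s\le1/4$, $\phi(s)=0$ for $s\ge1$, and $|\phi'|\le1$. Let $\Xi(h)=\phi(\|h\|)h/\|h\|$, with $\Xi(0)=0$. Its Jacobian is symmetric, with eigenvalues $\phi'(\|h\|)$ and $\phi(\|h\|)/\|h\|$ in $[-1,1]$.

Draw $y$ uniformly from the ball of radius $1/2$. Independently, draw $\theta$ so that $\theta/(\varepsilon\ell)$ has a fixed smooth density with finite Fisher information and support in the unit ball. With $r=C_0\varepsilon\ell$ for a large constant $C_0\ge8$, define

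$$f_{y,\theta}(x)=\frac12\|x-y\|^2+\frac12\Big[\|x-y\|-\frac r8\Big]_+^2-r\Big\langle\theta,\Xi\Big(\frac{x-y}r\Big)\Big\rangle .$$

The second term is convex and $1$-smooth, and its Hessian is at least $I/2$ where $\|x-y\|\ge r/4$. The Hessian of the third term vanishes where $\|x-y\|<r/4$. Elsewhere its norm is at most $1/2$ if $C_0$ is large. For small $\varepsilon$, we therefore have $f_{y,\theta}\in\mathcal F$, with minimizer $y+\theta$.

Let the oracle add $N(0,\sigma^2I/d)$ noise. Call a query *near* if $\|x-y\|<r$. Answers to other queries do not depend on $\theta$. Put $X_i=\theta+(\sigma/\sqrt d)Z_i$. The answer to the $i$th near query $x$ can be generated as

$$\nabla f_{y,0}(x)-AX_i+(\sigma/\sqrt d)(I-A^2)^{1/2}Z',\qquad A=\Xi'((x-y)/r),$$

where $Z'$ is a fresh standard Gaussian vector. The run then depends on $\theta$ only through the $X_i$.

Let $\nu$ be the number of near queries. For $i<\nu$, let $W_i=(t,M_{t-1})$, where $t$ is the time of near query $i+1$. Let $W_\nu=(T+1,M_T)$. Given $(y,\theta,\omega)$, this is a one-pass reader. Define $V$ and $J$ under this conditioning, and write $\bar J=\mathbb EJ$ and $\bar\nu=\mathbb E\nu$ for the unconditional means.

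*Step 2: Accuracy forces $\bar J$ to be large.* We use the van Trees argument (Gill & Levit, 1995). Let $\lambda$ be the density of $\theta$. Integration by parts in $\theta$, against the joint density of $(\theta,X_1,\dots,X_T)$, gives

$$d=\mathbb E\Big\langle\hat x-y-\theta,\ \nabla\ln\lambda(\theta)+\frac{\sqrt d}\sigma\sum_{i=1}^TZ_i\Big\rangle .$$

Given $(y,\theta,\omega)$, the output is a function of $W_\nu$, and unread samples have conditional mean zero. We may therefore replace the sum by $V$. The Cauchy–Schwarz inequality yields $d\le O(1/\ell)+\varepsilon\sqrt{d\bar J}/\sigma$. Together with $J\le d\,\mathbb E[\nu\mid y,\theta,\omega]$, this gives

$$\bar J\ge(1-o(1))dn,\qquad \bar\nu\ge(1-o(1))n. \tag{12}$$

*Step 3: The two requirements add.* Define a probability distribution on pairs of a time $t\le T$ and a string $M$ by

$$P(t,M)=\frac{2^{-|M|}}{T(|M|+1)(|M|+2)}.$$

Let $\Pi$ be the total mass of the pairs with $\|Q_t(M,\omega)-y\|<r$. Since $y$ is uniform and independent of $\omega$, we have $\mathbb E\Pi\le(2r)^d$.

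On $\{\nu>i\}$, the state $W_i$ is one of these pairs. Conditionally on $(y,\theta,\omega)$ and $\nu>i$, Gibbs' inequality thus gives

$$\mathbb E\log\frac1{P(W_i)}\ge\mathsf H(W_i)+\log\frac1\Pi .$$

Multiply by the conditional probability of $\nu>i$, sum over $i$, and apply (11) with $L=\lfloor n/\ell\rfloor$. Here $\frac12\log L=\ell-O(\log\ell)$ and $L\log(1+T)=O(n)$. Averaging and using (12), we obtain

$$\mathbb E\sum_{i<\nu}\log\frac1{P(W_i)}\ge(1-o(1))dn\ell-d\bar\nu+\mathbb E\Big[\nu\log\frac1\Pi\Big]. \tag{13}$$

Jensen's inequality, under the law weighted by $\nu$, gives

$$\mathbb E\Big[\nu\log\frac1\Pi\Big]\ge\bar\nu\log\frac{\bar\nu}{\mathbb E[\nu\Pi]}\ge\bar\nu\log\frac{\bar\nu}{T(2r)^d}\ge\bar\nu\big(d\ell-O(\log\ell)\big).$$

By the definition of $P$ and concavity of the logarithm, the left side of (13) is at most

$$\mathcal B+\bar\nu\log T+2\bar\nu\log(2+\mathcal B/\bar\nu)\le\mathcal B+\bar\nu\big(2\ell+O(\log\ell)\big).$$

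Consequently,

$$\mathcal B\ge(1-o(1))dn\ell+\bar\nu\big((d-2)\ell-O(\log\ell)\big)\ge(2d-2-o(1))n\ell,$$

where the last step uses $d\ge3$ and (12). □

## 6 CONCLUSION

In high dimension, the squared logarithm found for dithered Adam is a cost of smooth strongly convex optimization itself. With exact gradients, a linear precision ramp is optimal among all methods and encodings, including its leading constant. With noise, optimization needs twice the width of its answer, and scheduling gives no leading-order gain.

These are worst-case statements over the function class, and particular objectives can be cheaper. We have not determined the coefficient of $\log\kappa$ in (1), the smallest dimension in which (1) holds, or the exact constant in (2) at a fixed dimension.

## REFERENCES

J. Alwen and V. Serbinenko. High parallel complexity graphs and memory-hard functions. *STOC*, 2015.

Anonymous. The precision complexity of dithered Adam. Submission to ICLR 2027, 2026.

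P. Beame and N. Kornerup. Cumulative memory lower bounds for randomized and quantum computation. arXiv:2301.05680, 2023.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. R. Aberger, K. Olukotun, and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.

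J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

C.-Y. Lin, V. Kostina, and B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508, 2020.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.

P. Mayekar and H. Tyagi. Limits on gradient compression for stochastic optimization. *ISIT*, 2020.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

P. Micikevicius et al. Mixed precision training. *ICLR*, 2018.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199, 2023.

B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2, 2018.

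B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## A ESTIMATES FOR THE LOWER BOUNDS

### A.1 Proof of Lemma 7

*The rate.* Let $s=1-q^2\le3/4$. Then $1-\rho^2=s/(1-\eta)$, so $\rho<q$ and

$$\ln\frac{q^2}{\rho^2}\le\frac{s\eta}{1-\eta-s}\le5\eta s\le5\eta\ln\frac1{q^2}.$$

This proves the bounds on $\chi_\eta$. We will also use

$$\chi_\eta\le\frac5{2\gamma},\qquad \sum_{r\ge0}\rho^r\le\gamma,\qquad \frac1{1-q^2}=\frac\gamma{1+q}\in\Big[\frac\gamma2,\frac{2\gamma}3\Big]. \tag{14}$$

*The minimizer.* Put

$$t_j=\rho^{-j}(z^*-c_j)=\sum_{r\ge0}\rho^ru_{j+r}.$$

The first $2w$ terms are orthogonal, and the remaining sum has norm at most $\gamma\rho^{2w}\le1/K$. Hence

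$$\|t_j\|\le\tau+1/K\le\sqrt\gamma,\qquad |\langle t_j,u_{j+r}\rangle-\rho^r|\le1/K\quad(0\le r\le w). \tag{15}$$

By (14), $2\tau^2+\beta-2\gamma=-2\eta/(1-q^2)\le-\eta\gamma$. Substituting (15) into (6) gives

$$\rho^{-2j}H_j(x^*)\le2\tau^2+\beta-2\gamma+\delta\sqrt{2\gamma}+4\gamma/K\le-\eta\gamma/2. \tag{16}$$

Thus $H=\max_jH_j$ vanishes at $x^*$. Since $H\ge H_\infty\ge0$, the point $x^*$ minimizes both $H$ and $f$.

*Regularity.* Each $H_j$ is $2$-strongly convex. So $f$ is the Moreau envelope, with curvature $\kappa$, of a $\kappa/(\kappa-1)$-strongly convex function. It is $\kappa$-smooth and strongly convex with modulus $((\kappa-1)/\kappa+1/\kappa)^{-1}=1$. Moreover, $\nabla f_I(x)=\kappa(x-v_I(x))$.

*Locality.* Consider a family of finite convex functions that depends continuously on a compact index. The subdifferential of its maximum is the convex hull of the subdifferentials of the maximizing members (Hiriart-Urruty & Lemaréchal, 2001, Section D.4.4). Hence $v=v_I(x)$ is characterized by

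$$2(\kappa-1)(x-v)\in\operatorname{conv}\bigcup\Big\{\partial H_j(v):\ j\in I,\ H_j(v)=\max_{i\in I}H_i(v)\Big\}. \tag{17}$$

If $I$ contains all levels active at $x$, then $v(x)$ satisfies (17). In that case $v_I(x)=v(x)$, and $f_I$ has the same value and gradient as $f$ at $x$. □

### A.2 Proof of Lemma 8

The constants $C_\eta$ in this proof do not depend on $K$. Write $v=v(x)=x^*+(e,e')$, and put $G_j=H_j-H_\infty$ and $n_j=t_j-\gamma u_j$. Expanding (6) gives

$$G_j(v)=H_j(x^*)+\rho^j\Big[2\langle e,n_j\rangle+\delta\big(S_j(z^*+e)-S_j(z^*)\big)+\gamma^{5/4}\|e'\|\Big]. \tag{18}$$

Define $E=\delta\|e\|/2+\gamma^{5/4}\|e'\|$ and $\Gamma=10\gamma/\delta=40\sqrt\gamma/\eta$.

*Step 1: An upper bound for every level.* We have $n_j=-(\gamma-1)u_j+\sum_{r\ge1}\rho^ru_{j+r}$. The absolute values of these coefficients sum to at most $2\gamma$, so $\|n_j\|\le2\gamma$. Since $S_j$ is $1$-Lipschitz, (16) and (18) give

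$$G_j(v)\le-\frac{\eta\gamma}2\rho^{2j}+\Gamma\rho^jE. \tag{19}$$

This also holds for $j=\infty$, with $\rho^\infty=0$.

*Step 2: A lower bound for some earlier level.* Let $L=\lceil(8\gamma/\delta)^2\rceil\le C_\eta\gamma$. Consider the $L$ largest integers $i$ with $\rho^i\ge2\Gamma\rho^k$. By (14), they satisfy

$$\rho^i\le2\Gamma\rho^{k-L}\le C_\eta\sqrt\gamma\rho^k .$$

For large $K$ they lie in $(k-w,k)$. They are therefore levels, and $L\le w$.

A sum of $L$ consecutive vectors $u_j$ has norm $\sqrt L$. The average of these $L$ vectors $n_i$ thus has norm at most $2\gamma/\sqrt L\le\delta/4$. For one such $i$, we have $2\langle e,n_i\rangle\ge-\delta\|e\|/2$. By (6) and (15),

$$H_i(x^*)-\rho^i\delta S_i(z^*)\ge-2\gamma(1+1/K)\rho^{2i},\qquad S_i(z^*+e)\ge\|e\|-\sqrt\gamma\rho^i .$$

Hence (18) gives $G_i(v)\ge\rho^iE-3\gamma\rho^{2i}$.

*Step 3: Localization.* Some level $j\ge k$ is active, so

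$$\rho^iE-3\gamma\rho^{2i}\le G_i(v)\le G_j(v)\le\Gamma\rho^kE\le\rho^iE/2 .$$

Thus $E\le6\gamma\rho^i\le C_\eta\gamma^{3/2}\rho^k$. In particular,

$$\|e\|\le C_\eta\gamma\rho^k,\qquad \|e'\|\le C_\eta\gamma^{1/4}\rho^k .$$

Every finite active level $j$ has $G_j(v)\ge G_\infty(v)=0$. By (19), it satisfies $\rho^j\le2\Gamma E/(\eta\gamma)\le C_\eta\gamma\rho^k$.

The two components of a subgradient of $G_j$ have norms at most $5\gamma\rho^j$ and $\gamma^{5/4}\rho^j$. Condition (17) therefore gives

$$x-x^*=\frac\kappa{\kappa-1}(e,e')+\frac{(g,g')}{2(\kappa-1)},\qquad \|g\|\le C_\eta\gamma^2\rho^k,\quad \|g'\|\le C_\eta\gamma^{9/4}\rho^k .$$

For $x=(z,y)$, we conclude that $\|z-z^*\|\le C_\eta\gamma\rho^k$ and $\|y-y^*\|\le C_\eta\gamma^{1/4}\rho^k$. Since $\|z^*-c_k\|\le\sqrt\gamma\rho^k$, the lemma follows for large $K$. □

### A.3 Proof of Lemma 9

Let $x=(z,y)$ be $k$-typical, and put $b_j=\langle z-c_k,u_j\rangle$. If $\|z-c_k\|>K\gamma\rho^k$, both claims follow from Lemmas 7 and 8. We may therefore assume $\|z-c_k\|\le K\gamma\rho^k$. Then (8) gives $|b_j|\le\xi\rho^k$ for $k\le j\le k+w$.

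*Distance.* For each integer $0\le r\le\gamma$, (14) gives $\rho^r\ge2^{-5/2}$, so $r\le w$. By (15),

$$\langle z^*-z,u_{k+r}\rangle\ge(2^{-5/2}-1/K-\xi)\rho^k\ge\rho^k/10 .$$

These directions are orthonormal, so $\|z^*-z\|\ge\sqrt\gamma\rho^k/10$.

*Depth.* Suppose that $x$ has depth greater than $k$. Let

$$I=\{i\le k:\rho^i\le K\gamma\rho^k\}\subset(k-w,k].$$

By Lemma 8, the set $I'=I\cup\{k+1,\dots,\infty\}$ contains every active level. Hence $v_{I'}(x)=v(x)$. We show that all levels $j>k$ lie strictly below level $k$ at the point $\bar v=(\bar z,\bar y)=v_I(x)$.

The $z$-component of (17) gives convex weights $(\lambda_i)_{i\in I}$ such that

$$\Lambda(\bar z-c_k)=(\kappa-1)(z-c_k)+\sum_{i\in I}\lambda_i'(c_i-c_k)+\gamma\sum_{i\in I}\lambda_i\rho^iu_i, \tag{20}$$

where

$$\lambda_i'=\lambda_i\Big(1+\frac{\delta\rho^i}{2S_i(\bar z)}\Big),\qquad \Lambda=\kappa-1+\sum_i\lambda_i'\ge\gamma^2 .$$

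From now on, evaluate $a_j$ and $S_j$ at $\bar z$. For $k\le j\le k+w$, the vector $u_j$ is orthogonal to all $u_i$ with $k-w<i<j$. Taking its inner product with (20) gives $\Lambda a_j=(\kappa-1)b_j+\gamma\lambda_k\rho^k\mathbf 1_{\{j=k\}}$. Therefore

$$-\xi\rho^k\le a_k\le(\xi+1/\gamma)\rho^k,\qquad |a_j|\le\xi\rho^k\quad(k<j\le k+w). \tag{21}$$

For $i\in I$, we have $\|c_i-c_k\|\le\gamma\rho^i\le K\gamma^2\rho^k$. Equation (20) then gives $|a_j|\le\|\bar z-c_j\|\le2K\gamma^2\rho^k$ for all $j\ge k$. By the choice of $w$,

$$\sum_{j>k+w}\rho^j|a_j|\le2K\gamma^3\rho^w\rho^{2k}\le\xi\rho^{2k}.$$

Together with (21), this yields

$$\sup_{j>k}\rho^j|a_j|\le\xi\rho^{2k},\qquad \sum_{j>k}\rho^j|a_j|\le\gamma\xi\rho^{2k}. \tag{22}$$

Since $1+\tau^2\rho^2=\tau^2$, we have the exact identity $S_{j+1}^2=S_j^2-2\rho^ja_j$. For finite $j>k$, it gives

$$S_j^2-S_k^2\le-2\rho^ka_k+2\gamma\xi\rho^{2k}\le3\gamma\xi\rho^{2k}. \tag{23}$$

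As $S_k\ge\tau\rho^k$ and $\delta\le2\tau/3$, it follows that

$$\delta(\rho^jS_j-\rho^kS_k)\le\delta\rho^k\,\frac{3\gamma\xi\rho^{2k}}{2S_k}\le\gamma\xi\rho^{2k}.$$

The terms of (6) that involve $y$ do not increase with $j$. Also,

$$\beta(\rho^{2k}-\rho^{2j})\ge\beta\tau^{-2}\rho^{2k}=\frac{2q}{1-\eta}\rho^{2k}.$$

Combining these bounds with (21), (22), and the first inequality in (23), we obtain

$$\frac{H_j(\bar v)-H_k(\bar v)}{\rho^{2k}}\le2(\gamma-1)\Big(\xi+\frac1\gamma\Big)+5\gamma\xi-\frac{2q}{1-\eta}\le7\gamma\xi-\eta<0 .$$

This bound passes to the limit $j=\infty$. Adding the levels $j>k$ leaves the objective in (7) unchanged at $\bar v$ and can only increase it elsewhere. Hence $\bar v=v_{I'}(x)=v(x)$, and no level $j>k$ is active at $x$. This is a contradiction. □

### A.4 Proof of Lemma 11

We use natural logarithms until the last step. Let $Z$ be an independent standard Gaussian vector, and let $h$ denote differential entropy. For a square-integrable random vector $Y$, define

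$$I_s(Y)=I(Y;Y+\sqrt sZ)=h(Y+\sqrt sZ)-\frac d2\ln(2\pi es).$$

*Step 1: The entropy lost by conditioning.* We claim that if $\mathbb E[U\mid Y]=Y$, then

$$h(U+\sqrt sZ)\le h(Y+\sqrt sZ)+\frac{\mathbb E\|U-Y\|^2}{2s}. \tag{24}$$

Let $p$ be the density of $Y+\sqrt sZ$. The function $\ln p(x)+\|x\|^2/(2s)$ is the logarithm of a Laplace transform, so it is convex. Jensen's inequality, conditional on $(Y,Z)$, gives

$$-\mathbb E\ln p(U+\sqrt sZ)\le h(Y+\sqrt sZ)+\frac{\mathbb E\|U-Y\|^2}{2s}.$$

By Gibbs' inequality, the left side is at least $h(U+\sqrt sZ)$. This proves (24).

*Step 2: One sample.* Let $p_i=\mathbb P(\nu\ge i)$. Terms conditioned on null events are omitted. On $\{\nu\ge i\}$, put $V_i=\mathbb E[Z_1+\dots+Z_i\mid W_i]$, so that $V_0=0$ and $V_\nu=V$.

Condition on $\nu\ge i$. Given $W_{i-1}$, the pair $(Z_i,W_i)$ is independent of the earlier samples, and $Z_i$ is standard Gaussian. Hence $V_i=\mathbb E[V_{i-1}+Z_i\mid W_i]$. By orthogonality,

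$$D_i:=\mathbb E\big[\|V_{i-1}+Z_i-V_i\|^2;\nu\ge i\big]=dp_i+\mathbb E\big[\|V_{i-1}\|^2-\|V_i\|^2;\nu\ge i\big].$$

Summing gives $\sum_{i\ge1}D_i=d\,\mathbb E\nu-J$. In particular, $J\le d\,\mathbb E\nu\le dT$. Applying (24) with $U=V_{i-1}+Z_i$ and $Y=V_i$ gives

$$p_iI_{s+1}(V_{i-1}\mid\nu\ge i)+\frac{dp_i}2\ln\Big(1+\frac1s\Big)\le p_iI_s(V_i\mid\nu\ge i)+\frac{D_i}{2s}. \tag{25}$$

*Step 3: Stopping.* Conditioning on whether $\nu=i$ gives

$$p_iI_s(V_i\mid\nu\ge i)\le p_{i+1}I_s(V_i\mid\nu>i)+\mathbb P(\nu=i)I_s(V\mid\nu=i)+p_i\zeta_i,$$

where $\zeta_i$ is the entropy of $\mathbf 1_{\{\nu=i\}}$ given $\nu\ge i$. By the chain rule, the terms $p_i\zeta_i$ sum to at most the entropy of $\nu$, which is at most $\ln(1+T)$. For $s\ge1$, the Gaussian maximum-entropy bound and Jensen's inequality give

$$\sum_i\mathbb P(\nu=i)I_s(V\mid\nu=i)\le\frac d2\ln\Big(1+\frac J{ds}\Big)\le\frac d2\ln(1+T).$$

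*Step 4: Summation over samples and scales.* Put $F(s)=\sum_{i\ge0}p_{i+1}I_s(V_i\mid\nu>i)\ge0$. Sum (25) over $i\ge1$, and use Step 3 and $\ln(1+1/s)\ge1/s-1/(2s^2)$. This gives

$$F(s)-F(s+1)\ge\frac J{2s}-\frac{d\,\mathbb E\nu}{4s^2}-2d\ln(1+T).$$

Summing over $s=1,\dots,L$ yields

$$F(1)\ge\frac J2\ln L-\frac{d\,\mathbb E\nu}2-2dL\ln(1+T).$$

Since $V_i$ is a function of $W_i$, the information $I_1(V_i\mid\nu>i)$ is at most the entropy of $W_i$ given $\nu>i$. Dividing by $\ln2$ proves (11). □

## B SCHEDULE ANALYSIS AND FIXED WIDTHS

### B.1 Proof of Lemma 4

The updates (4) commute with translations, and we use only that each rounding error has norm at most $\delta_t$. We may thus assume $x^*=0$, $f(0)=0$, and $\|z_0\|=\|v_0\|\le1$.

*Step 1: Interpolation.* The function $g=f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth. By Nesterov (2018, Theorem 2.1.5),

$$g(x)\ge g(x')+\langle\nabla g(x'),x-x'\rangle+\frac{\|\nabla g(x)-\nabla g(x')\|^2}{2(\kappa-1)}.$$

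Put $p(x)=-\nabla g(x)$, $v^+(x)=(1-\mu)x+\mu p(x)$, and $\Delta(x)=(1-\mu)g(x)-\frac\mu2\|p(x)\|^2$. The inequality rearranges to

$$\Delta(x')\le\Delta(x)+\langle p(x'),v^+(x)-v^+(x')\rangle. \tag{26}$$

Taking $x'=0$ shows that $\Delta\ge0$.

Identity (3) gives $\alpha_t^2\theta_t=(1-\alpha_t)^2\alpha_{t-1}^2$. Hence $\theta_1=0$ and $0\le\theta_t\le q^2$, where the upper bound uses $\alpha_t\le\sqrt\mu$. Write $\Delta_t=\Delta(x_t)$, with the conventions $\Delta_0=0$, $z_0^+=z_0$, and $v_0^+=v_0$. Apply (26) with $x'=x_t$, giving weight $\theta_t$ to $x=x_{t-1}$ and weight $1-\theta_t$ to $x=0$. We obtain

$$\Delta_t\le\theta_t\Delta_{t-1}-\langle p_t,v_t^+-\theta_tv_{t-1}^+\rangle,\qquad v_t^+=\theta_tv_{t-1}+\frac{2\mu(1-\alpha_t)}{\alpha_t}z_{t-1}+\mu p_t. \tag{27}$$

*Step 2: Perturbed contraction.* Define

$$\Phi_t=\big(\|z_t^+\|^2+\kappa\alpha_t^2\Delta_t\big)^{1/2},\qquad Y_t=(1-\alpha_t)\big(\|z_{t-1}\|^2+\kappa\alpha_{t-1}^2\Delta_{t-1}\big)^{1/2}.$$

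Multiply the inequality in (27) by $\kappa\alpha_t^2$ and add $\|z_t^+\|^2$. The terms $\langle p_t,z_{t-1}\rangle$ and $\|p_t\|^2$ cancel, leaving

$$\Phi_t^2\le Y_t^2+\kappa\alpha_t^2\|p_t\|\delta_{t-1}\le Y_t^2+\gamma\delta_{t-1}(\Phi_t+Y_t).$$

The last inequality uses $\kappa\alpha_t\le\gamma$ and $\alpha_tp_t=z_t^+-(1-\alpha_t)z_{t-1}$. Since $Y_t\le(1-\alpha_t)\Phi_{t-1}+\delta_{t-1}$, we get

$$\Phi_t\le Y_t+\gamma\delta_{t-1}\le(1-\alpha_t)\Phi_{t-1}+q^t/n_\varepsilon. \tag{28}$$

*Step 3: The product of the factors.* Write $\alpha_t=\sqrt\mu\sin\varphi_t$, where $\varphi_t\in[0,\pi/2)$ increases. By (3), $\cos\varphi_t=(1-\alpha_t)\cos\varphi_{t-1}$. Thus

$$\sqrt\mu\sin\varphi_t\cos\varphi_{t-1}=\cos\varphi_{t-1}-\cos\varphi_t\le(\varphi_t-\varphi_{t-1})\sin\varphi_t .$$

It follows that $\varphi_t-\varphi_{t-1}\ge\sqrt\mu\cos\varphi_t\ge\sqrt\mu-\alpha_t$. Since $q\ge1/2$,

$$1-\alpha_t=q+\sqrt\mu-\alpha_t\le qe^{2(\varphi_t-\varphi_{t-1})}.$$

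Any product of $r$ consecutive factors is therefore at most $e^\pi q^r$. Iterating (28) from $\Phi_0\le1$ gives $\Phi_t\le2e^\pi q^t\le47q^t$, so $\|z_t\|\le48q^t$.

Finally, (27) gives

$$v_t^+=\theta_tv_{t-1}+\frac\mu{\alpha_t}\big(z_t^++(1-\alpha_t)z_{t-1}\big),$$

and $\mu/\alpha_t\le1$. Hence $\|v_t\|\le q\|v_{t-1}\|+Cq^t$, which yields $\|v_t\|\le Cn_\varepsilon q^t$. □

### B.2 Proof of Corollary 3

For $\sigma>0$, Theorem 2 and Proposition 6 place the ratio between $1$ and $d/(d-1)+o(1)$.

For $\sigma=0$, pad every string in (5) to the largest length. This gives $\mathcal C_0^{\rm fixed}(\varepsilon)\le(1+o(1))d\ell^2/\chi$.

Conversely, consider an $\varepsilon$-accurate method of fixed length $B$, with $d\ge C_\eta\kappa^3$. If $T>d\kappa\ell^2$, its cost exceeds $d\ell^2/\chi$. Otherwise the proof of Proposition 10 applies. The event $\mathcal E_n$ has positive probability, and on it some query lies in $\mathcal D_n$. Hence $B\ge B_n$. By (9) and (10),

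$$TB\ge(1-C\eta)\frac{d\ell^2}\chi$$

for all small $\varepsilon$. Dividing by the bounds in Theorem 1 and letting $\eta\to0$ proves the claim. □
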